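\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Nstar}{\mathbf{N}^{\star}}
\newcommand{\pstar}{p^{\star}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{An Elementary Proof of Divergence for the $(1,\lambda)$-Evolution
Strategy on a Linear Constraint Optimization Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the $(1,\lambda)$-Evolution Strategy with constant
step-size that maximizes a linear function and resamples the candidates
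violating a linear constraint. Chotard, Auger and Hansen proved that its
objective value grows at a constant positive speed, by means of small sets,
a drift condition and the theory of Harris recurrent chains. We give a short
proof that needs none of these. The state $\infty$ is added to the distance
to the constraint, and the feasibility of the iterates forces every limit of
the occupation measures to give it no mass. The stationary distribution and
the law of large numbers are thereby obtained together. The convergence is
almost sure, from every feasible starting point.
\end{abstract}

\section{Introduction}

Evolution Strategies (ES) search for an optimum by drawing Gaussian
perturbations of a current point and ranking them. A simple way to make them
respect a constraint is to draw each perturbation again until it is
feasible. A basic test for this technique is a linear objective with one
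linear constraint. The problem is unbounded, so a successful algorithm has to
diverge, by sliding along the constraint.

Arnold~\cite{arnold} studied the $(1,\lambda)$-ES on this problem, assuming
that the distance to the constraint has a stationary distribution. For a
constant step-size, Chotard, Auger and Hansen justified this assumption and
deduced that the objective value diverges in probability at a constant
positive speed \cite[Theorem~1]{cah14}; see also~\cite{cah15}. They show that
the distance is an irreducible aperiodic Markov chain whose compact sets are
small, establish an exponential drift condition, and then apply several
theorems of Meyn and Tweedie~\cite{mt}. The simplest argument known to us is
that of Chotard and Hole\v{n}a~\cite{ch}, who obtain almost sure convergence
and observe that a linear drift condition gives positive Harris recurrence.
It still requires small sets and rests on Theorems 9.1.8, 14.0.1 and 17.0.1
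of~\cite{mt}.

Our aim is to prove the theorem with no result from the theory of Markov
chains and no ergodic theorem. The idea is the following. At a finite
distance from the constraint, a stationary regime has zero mean velocity
towards the constraint. At infinite distance, selection makes this velocity
positive. A run spending a positive fraction of its time near infinity would
therefore cross the constraint, which it never does.

The ingredients have precedents. Identifying the limits of occupation
measures by a martingale argument goes back to Breiman~\cite{breiman}. The
way we exclude mass at infinity is borrowed from the persistence theorem of
Schreiber, Bena\"im and Atchad\'e \cite[Proposition~1 and Theorem~1]{sba} in
population dynamics, with an infinite distance in the role of extinction.
The density of the selected step, and the derivation of the sign of the speed
from stationarity and a reflection, are in~\cite{cah14}. Our contribution is
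to combine these ideas into a direct proof, and we prove each of these steps
here.

Section~\ref{sc:pb} sets up the algorithm and the problem.
Section~\ref{sc:prelim} describes one iteration. Section~\ref{sc:cst} proves
the stability of the distance to the constraint and then the divergence.
Section~\ref{sc:disc} compares the proof with the earlier ones.

\subsection*{Notations}

The standard normal density on $\R^n$ is $\varphi$, and $\Phi$ is the
standard normal distribution function on $\R$. We write $\x.\mathbf{y}$ for
the scalar product, $[\x]_1$ for the first coordinate, $\R_+=[0,\infty)$ and
$\mu(h)=\int h\,\dd\mu$. The interval $[0,\infty]$ carries its usual compact
topology, with $\Phi(\infty)=1$ and $\infty-a=\infty$ for $a\in\R$.

Besides basic measure theory we use two textbook facts.
\begin{itemize}
\item[(F1)] If $(\xi_k)_{k\in\N}$ are centered, uncorrelated and bounded in
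$L^2$, then $\frac1t\sum_{k<t}\xi_k\to0$ almost surely
\cite[Theorem~5.1.2]{chung}. This covers martingale differences bounded in
$L^2$.
\item[(F2)] Every sequence of probability measures on a compact interval has
a subsequence converging weakly to a probability measure (Helly's
theorem~\cite{chung}).
\end{itemize}

\section{Problem statement and algorithm}\label{sc:pb}

\subsection{Linear objective and linear constraint}

Let $n\geq2$ and $\theta\in(0,\pi/2)$. In an orthonormal basis $(\be_i)$ of
$\R^n$, put
\[
\n=\cos\theta\,\be_1+\sin\theta\,\be_2,\qquad
\bu=\sin\theta\,\be_1-\cos\theta\,\be_2 .
\]
The problem, as in~\cite{cah14}, is to
\begin{equation}\label{eq:pb}
\text{maximize } f(\x)=[\x]_1 \quad\text{subject to}\quad \x.\n\leq0 .
\end{equation}
The unit vectors $\n$ and $\bu$ are normal and tangent to the constraint,
and
\begin{equation}\label{eq:e1}
\be_1=\cos\theta\,\n+\sin\theta\,\bu .
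\end{equation}

\subsection{The $(1,\lambda)$-ES with resampling}

Fix an integer $\lambda\geq2$, a step-size $\sigma>0$ and a feasible point
$\X_0$. At iteration $t$ the algorithm produces $\lambda$ independent
\emph{feasible steps}. Each is the first term $\mathbf{N}$ of a fresh
sequence of independent standard normal vectors for which
$\X_t+\sigma\mathbf{N}$ is feasible. The one with the largest first
coordinate is the \emph{selected step} $\Nstar_t$, and
\[
\X_{t+1}=\X_t+\sigma\Nstar_t .
\]
The normalized distance to the constraint is $\delta_t=-\X_t.\n/\sigma$. It
lies in $\R_+$ and satisfies $\delta_{t+1}=\delta_t-\Nstar_t.\n$.

\section{Preliminary results}\label{sc:prelim}

In this section the distance $\delta$ ranges over $[0,\infty]$. The value
$\infty$ describes the algorithm without constraint.

\subsection{Feasible and selected steps}

At distance $\delta$, a step is feasible when it belongs to
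$H_\delta=\{\x\in\R^n:\x.\n\leq\delta\}$, a set of Gaussian measure
$\Phi(\delta)\geq1/2$. A feasible step thus has density
$p_\delta=\varphi\1_{H_\delta}/\Phi(\delta)$. Let $F_\delta$ be the
distribution function of its first coordinate. It is continuous, so ties have
probability zero. It is strictly increasing, hence positive, because
$\sin\theta>0$ makes $H_\delta$ meet every slab $\{s<[\x]_1<s'\}$ in positive
volume.

A feasible step equal to $\x$ beats the $\lambda-1$ others with probability
$F_\delta([\x]_1)^{\lambda-1}$. Given the past, $\Nstar_t$ therefore has
density $\pstar_{\delta_t}$, where
\begin{equation}\label{eq:pstar}
\pstar_\delta(\x)=\lambda\,p_\delta(\x)\,F_\delta([\x]_1)^{\lambda-1}
\leq2\lambda\varphi(\x).
\end{equation}
Hence $(\delta_t)_{t\in\N}$ is a Markov chain. Its transition kernel and the
mean selected step are
\begin{align*}
Ph(\delta)&=\int_{H_\delta}h(\delta-\x.\n)\,\pstar_\delta(\x)\,\dd\x,\\
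\m(\delta)&=\int_{H_\delta}\x\,\pstar_\delta(\x)\,\dd\x ,
\end{align*}
and we write $P(\delta,A)=P\1_A(\delta)$. The kernel $P$ makes no transition
between $\R_+$ and $\{\infty\}$, in either direction.

\begin{lemma}\label{lm:reg}
(i) The function $\m$ is continuous on $[0,\infty]$, and so is $Ph$ for every
continuous $h:[0,\infty]\to\R$.

(ii) For $\delta\in\R_+$ and a Borel set $A\subset\R_+$, we have
$P(\delta,A)=0$ only if $A$ is Lebesgue-null.
\end{lemma}

\begin{proof}
(i) Let $d_j\to\delta$ in $[0,\infty]$. Then $\1_{H_{d_j}}\to\1_{H_\delta}$
almost everywhere. By dominated convergence $F_{d_j}\to F_\delta$ pointwise,
so $\pstar_{d_j}\to\pstar_\delta$ almost everywhere. Dominated convergence
with the bound \eqref{eq:pstar} now gives both claims.

(ii) The set $\{\x:\delta-\x.\n\in A\}$ is isometric to $A\times\R^{n-1}$ and
is contained in $H_\delta$, where $\pstar_\delta>0$.
\end{proof}

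\subsection{Direction of the mean step}

One reflection argument provides the two signs that we need.

\begin{lemma}\label{lm:sign}
We have $\m(\delta).\bu>0$ for every $\delta$, and $\m(\infty).\n>0$.
\end{lemma}

\begin{proof}
Take $\bw=\bu$ and any $\delta$, or $\bw=\n$ and $\delta=\infty$. In both
cases $[\bw]_1>0$, and the reflection $R\x=\x-2(\x.\bw)\bw$ preserves
$H_\delta$, hence $p_\delta$. On $H^+=\{\x\in H_\delta:\x.\bw>0\}$ we have
$[R\x]_1<[\x]_1$, so $\pstar_\delta(R\x)<\pstar_\delta(\x)$ by
\eqref{eq:pstar} and $\lambda\geq2$. Pairing $\x$ with $R\x$ gives
\[
\m(\delta).\bw=\int_{H^+}(\x.\bw)
\bigl(\pstar_\delta(\x)-\pstar_\delta(R\x)\bigr)\,\dd\x>0 .\qedhere
\]
\end{proof}

\section{Divergence with constant step-size}\label{sc:cst}

The \emph{occupation measure} $L_t$ of a run is the probability measure on
$[0,\infty]$ defined by $L_t(h)=\frac1t\sum_{k<t}h(\delta_k)$. The vectors
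$\Nstar_k-\m(\delta_k)$ are martingale differences, bounded in $L^2$ by
\eqref{eq:pstar}. By (F1), applied to each coordinate,
\begin{equation}\label{eq:mart}
\frac{\X_t-\X_0}{\sigma t}-L_t(\m)\longrightarrow\mathbf{0}
\quad\text{almost surely.}
\end{equation}
It remains to find the limit of $L_t$.

\subsection{Stability of $(\delta_t)_{t\in\N}$}

A finite measure $\nu$ is \emph{invariant} if $\nu(Ph)=\nu(h)$ for all
bounded Borel functions $h$. We first look at invariant measures on $\R_+$,
without knowing yet that a nonzero one exists.

\begin{proposition}\label{pr:inv}
(i) There is at most one invariant probability measure on $\R_+$.

(ii) Every finite invariant measure $\nu$ on $\R_+$ satisfies
$\nu(\m).\n=0$.
\end{proposition}

\begin{proof}
(i) Suppose $\pi\neq\pi'$ are two of them. Write $\pi-\pi'=\nu^+-\nu^-$ (Hahn
decomposition), with $\nu^+$ carried by a Borel set $A$ and $\nu^-$ by
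$\R_+\setminus A$. These two measures have the same mass, so both are
nonzero. By invariance,
\[
\nu^+(\R_+)=(\pi-\pi')(A)=\nu^+(P\1_A)-\nu^-(P\1_A).
\]
As $0\leq P\1_A\leq1$, this forces $P(\delta,A)=1$ for some $\delta\in\R_+$
and $P(\delta',A)=0$ for some $\delta'\in\R_+$. By Lemma~\ref{lm:reg}(ii),
$\R_+\setminus A$ and $A$ are both Lebesgue-null, which is absurd.

(ii) Invariance applied to $h_K(\delta)=\min(\delta,K)$ gives
\[
\int_{\R_+}\!\int_{H_\delta}\bigl[h_K(\delta)-h_K(\delta-\x.\n)\bigr]
\pstar_\delta(\x)\,\dd\x\,\nu(\dd\delta)=0 .
\]
The bracket is at most $|\x.\n|$ in absolute value and tends to $\x.\n$ as
$K\to\infty$. We conclude by \eqref{eq:pstar} and dominated convergence.
\end{proof}

\begin{proposition}\label{pr:stab}
The chain $(\delta_t)_{t\in\N}$ has a unique invariant probability measure
$\pi$ on $\R_+$. Almost surely, $L_t$ converges weakly to $\pi$ on
$[0,\infty]$.
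\end{proposition}

\begin{proof}
Let $D$ be the countable set of polynomials in $e^{-\delta}$ with rational
coefficients. It is uniformly dense in the continuous functions on
$[0,\infty]$. For $h\in D$, apply (F1) to the bounded martingale differences
$h(\delta_{k+1})-Ph(\delta_k)$. Replacing $h(\delta_{k+1})$ by $h(\delta_k)$
changes their average by $O(1/t)$. So, almost surely,
\begin{equation}\label{eq:mart2}
L_t(h)-L_t(Ph)\longrightarrow0\quad\text{for all }h\in D.
\end{equation}

Fix a run satisfying \eqref{eq:mart} and \eqref{eq:mart2}, and let $\mu$ be
the weak limit of a subsequence of $(L_t)$; by (F2) such limits exist.
Lemma~\ref{lm:reg}(i) and \eqref{eq:mart2} give $\mu(Ph)=\mu(h)$ for
$h\in D$, and then for all continuous $h$ because
$\|Ph\|_\infty\leq\|h\|_\infty$. Continuous functions determine a measure, so
$\mu$ is invariant. Its restriction to $\R_+$ is invariant too, since $P$
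makes no transition between $\R_+$ and $\{\infty\}$.

The iterates are feasible, that is $\X_t.\n\leq0$ for all $t$. With
\eqref{eq:mart} and the continuity of $\m$, this yields the inequality in
\begin{equation}\label{eq:key}
0\geq\mu(\m).\n=\mu(\{\infty\})\;\m(\infty).\n ,
\end{equation}
and the equality is Proposition~\ref{pr:inv}(ii) for the restriction of
$\mu$ to $\R_+$. Since $\m(\infty).\n>0$ by Lemma~\ref{lm:sign}, we get
$\mu(\{\infty\})=0$.

Thus $\mu$ is an invariant probability measure on $\R_+$, which proves
existence. By Proposition~\ref{pr:inv}(i) it is the only one, and we call it
$\pi$. Every convergent subsequence of $(L_t)$ has limit $\pi$, so
$L_t\to\pi$ by (F2).
\end{proof}

\subsection{Divergence rate}

\begin{theorem}\label{th:div}
Let $n\geq2$, $\lambda\geq2$, $\theta\in(0,\pi/2)$ and $\sigma>0$. Run the
$(1,\lambda)$-ES with resampling and constant step-size $\sigma$ on problem
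\eqref{eq:pb}, from any feasible point. Let $\pi$ be the unique invariant
probability measure of $(\delta_t)_{t\in\N}$ on $\R_+$. Then, almost surely
and hence in probability,
\begin{equation}\label{eq:div}
\frac{[\X_t-\X_0]_1}{t}\underset{t\to\infty}{\longrightarrow}
\sigma\int_{\R_+}[\m(\delta)]_1\,\pi(\dd\delta)\in(0,\infty).
\end{equation}
\end{theorem}

\begin{proof}
As $\m$ is continuous on $[0,\infty]$, hence bounded,
Proposition~\ref{pr:stab} and \eqref{eq:mart} give
$(\X_t-\X_0)/t\to\sigma\pi(\m)$ almost surely. We have $\pi(\m).\n=0$ by
Proposition~\ref{pr:inv}(ii) and $\pi(\m).\bu>0$ by Lemma~\ref{lm:sign}. By
\eqref{eq:e1}, $[\pi(\m)]_1=\sin\theta\;\pi(\m).\bu>0$.
\end{proof}

In \cite[Theorem~1]{cah14} the limit is written
$\sigma\E_{\pi\times\mu_{\mathcal W}}([\mathcal G(\delta,\mathcal W)]_1)$.
There $\mathcal G(\delta,\mathcal W)$ is the best, for $f$, of $\lambda$
independent planar vectors. Each has a standard normal coordinate orthogonal
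to $\n$ and an independent coordinate along $\n$, drawn by inverting the
distribution function of a standard normal variable conditioned to be at
most $\delta$. This is the law of the first two coordinates of a feasible
step. Hence $\E([\mathcal G(\delta,\mathcal W)]_1)=[\m(\delta)]_1$, and that
limit is the one in \eqref{eq:div}.

\section{Discussion}\label{sc:disc}

We proved the divergence theorem of~\cite{cah14} in full, including the
existence and uniqueness of $\pi$, the value of the speed and its positivity,
and with almost sure convergence as in~\cite{ch}.

The earlier proofs construct a minorization on compact sets, verify a drift
inequality, deduce positive Harris recurrence from general theorems, and
invoke the law of large numbers for Harris chains on an enlarged state space.
Here the comparison \eqref{eq:key} replaces this sequence, and only (F1) and
(F2) are quoted. The identity $\nu(\m).\n=0$, which earlier served to find
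the sign of the speed, now also gives stability. No moment of $\pi$ and no
exponential moment of the steps has to be estimated. The proof is in fact
unchanged if $\varphi$ is any everywhere positive, rotation invariant density
with a finite second moment, and $\Phi$ the distribution function of its
marginal.

The method gives no rate of convergence. In particular we do not reprove the
geometric ergodicity of \cite[Proposition~4]{cah14}, nor the convergence of
the expected one-step progress added in~\cite{cah15}. These are separate
statements, and the divergence theorem needs neither.

\end{document}
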